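# Mining Top-K Max-Frequent Items in Arbitrary Data Streams with a Bounded Number of Counters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-frequency of an item is its largest relative frequency over all suffixes of a stream. Lam and Calders showed that maintaining the exact top-$k$ items deterministically takes memory linear in the number of items. They proposed small summaries whose recall depends on the data distribution. We show that on *every* stream a bounded number of counters suffices, independent of both the stream length and the number of items, if we accept either a small error or rare omissions.

First, with relative error $\gamma$ and additive error $\varepsilon$, where $\varepsilon\le\gamma\le 1/100$, the top-$k$ items and their max-frequencies can be maintained deterministically in
$$O\Big(\frac k\gamma\log\frac{2\gamma}{\varepsilon}+\frac1\varepsilon\log^2\frac1\gamma\Big)$$
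words. For $k\ge2$ this is optimal among deterministic algorithms when streams are long and items are numerous. Second, for a threshold $\theta=p/q$, $K$ counters report exactly the items of max-frequency at least $\theta$ at all but a fraction $pK/((1-\theta)^{-K}-1)$ of the time points, with no false positives. The base $1-\theta$ is optimal. We also determine the dependence on the stream length for fixed $k$, and extend the top-$k$ algorithm to transactions of bounded length and to a minimum window length.

## Categories and Subject Descriptors

H.2.8 [Database applications]: Data mining

## General Terms

Algorithms, Theory

## Keywords

Data stream mining, top-k frequent items, max-frequency, space complexity

## 1. INTRODUCTION

We consider the task of following the currently frequent items of an unending stream with a fixed number of counters. A router that watches for heavy flows, or a service that tracks popular queries, cannot let its summary grow with the stream. Nor can it assume that the data follow a fixed distribution, since bursts are what it is looking for.

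For the two classical frequency measures this task is well understood. With additive error $\varepsilon$, $O(1/\varepsilon)$ counters suffice for the whole stream [11] and for a window of fixed length [10]. Calders et al. [3, 4, 5] argued that no single window length suits all items. They introduced the *max-frequency*, which evaluates each item in the window most favorable to it. Their exact summary, however, grows with the number of items $m$ and with the stream length $n$.

Lam and Calders [9] therefore asked for the top-$k$ items only. They proved that an exact deterministic algorithm still needs memory linear in $m$, and proposed two pruning algorithms. One has a recall guarantee for a known, fixed item distribution, and the other is a heuristic. In their experiments the summaries appeared to stop growing, but no memory bound was proved. For arbitrary streams, the best bound we know how to obtain from earlier techniques is $O(\varepsilon^{-1}\log n)$ words. It comes from keeping one fixed-window summary for every doubling of the window length (see [1, 10] and Section 5).

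Is bounded memory possible without any assumption on the data? There is reason for doubt, since the number of items above a fixed max-frequency threshold is itself unbounded. We show that it is possible, and determine its price. Our contributions are the following.

- **The space complexity of the top-$k$ problem.** For $0<\varepsilon\le\gamma\le1/100$ let
$$\Psi=\frac k\gamma\log\frac{2\gamma}{\varepsilon}+\frac1\varepsilon\log^2\frac1\gamma .$$
A deterministic algorithm with $O(\Psi)$ words reports the top-$k$ items and their max-frequencies, with relative error $\gamma$ plus additive error $\varepsilon$, at all times on all streams (Theorem 3). For $k\ge2$ and sufficiently large $m=n$, every deterministic algorithm needs $\Omega(\Psi)$ words (Theorem 1). The bound is $\Theta(k\log(1/\varepsilon)+1/\varepsilon)$ for constant $\gamma$, and $\Theta((k+\log^2(1/\varepsilon))/\varepsilon)$ for purely additive error.

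- **Exact answers almost all the time.** For a rational threshold $\theta=p/q$, $\lceil(2/\theta)\ln(q/\delta)\rceil$ counters give the exact set of items with max-frequency at least $\theta$ at all but a fraction $\delta$ of the time points of any stream (Theorem 2).

- **The dependence on the stream length.** The hard streams of Theorem 1 can be very long. For fixed $k\ge2$ and large $m=n\ge\varepsilon^{-3}$, we show that the deterministic complexity is $\Theta(\varepsilon^{-1}\log^2\min\{1/\gamma,\log n\})$ words (Theorem 4). So for purely additive error $\varepsilon\le1/\log n$, the true cost of flexible windows is a factor $(\log\log n)^2$.

- **Itemsets and minimum windows.** These are the two extensions left open in [9]. The memory remains bounded in both, provided each transaction contains a bounded number of itemsets (Theorem 5).

The basic algorithm combines two old ideas: the cumulative sum of Page [12], known in networking as the leaky bucket, and the decrement step of Misra and Gries [11]. Related designs are used to detect large network flows. The closest is EARDet [14], which builds on Misra–Gries counters and is exact for flows outside a gap between two thresholds. ALBUS [13] assigns leaky buckets to flows probabilistically. Neither addresses the current top-$k$ list. Our main new tool is Lemma 3. It shows that once the counters leak, the loss caused by decrements falls *exponentially* in the number $K$ of counters, whereas the classical bound is proportional to $1/K$.

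Section 2 gives the definitions. Section 3 contains the lower bounds, the algorithm and its analysis. Section 4 treats streams of moderate length, and Section 5 treats itemsets and minimum windows. Section 6 concludes.

## 2. BACKGROUND AND PRELIMINARIES

A stream is a sequence $s_1,s_2,\dots$ over a set of $m$ items. On streams of length at most $n$, a *word* has $\Theta(\log(mn/\varepsilon))$ bits, enough for an item, a time point or a counter. We write $\log$ for the binary logarithm. Table 1 lists the remaining notation.

**Table 1: Summary of Notations**

| Notation | Description |
|---|---|
| $S_{j,t}$ | the window $s_j,\dots,s_t$, empty if $j=t+1$ |
| $count(a,S_{j,t})$ | the number of occurrences of $a$ in $S_{j,t}$ |
| $\otimes_l(a)$ | a run of $l$ copies of $a$ |
| $I_t(a)$ | 1 if $a$ arrives at step $t$, and 0 otherwise |
| $G_\theta(j,t)$ | $count(a,S_{j,t})-\theta(t-j+1)$, for the item $a$ under discussion |

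**DEFINITION 1 (MAX-FREQUENCY [3, 4]).** *The max-frequency of $a$ at time $t$ is*
$$f_t(a)=\max_{1\le j\le t}\frac{count(a,S_{j,t})}{t-j+1}.$$
*The item is $\theta$-frequent at time $t$ if $f_t(a)\ge\theta$.*

For example, after the stream $aabccb$ the items $a,b,c$ have max-frequencies $1/3$, $1$ and $2/3$. The last item always has max-frequency 1, so the top-$k$ problem is of interest for $k\ge2$.

**DEFINITION 2 (APPROXIMATE TOP-$k$).** *Consider a list of at most $k$ distinct items with estimates $\hat f(a)\ge0$. Let $\beta$ be the smallest estimate if the list has $k$ items, and $0$ otherwise. The list is a $(\gamma,\varepsilon)$-answer at time $t$ if*

- *$\hat f(a)\le f_t(a)\le(1+\gamma)\hat f(a)+\varepsilon$ for every listed item, and*
- *$f_t(a)\le(1+\gamma)\beta+\varepsilon$ for every other item.*

An $(\varepsilon,\varepsilon)$-answer is a $(0,2\varepsilon)$-answer, so the case $\gamma=\varepsilon$ covers purely additive error.

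Our algorithms assign an estimate $0\le\hat f(a)\le f_t(a)$ to every item and list the items with the $k$ largest positive estimates. Then $\beta$ is the $k$-th largest estimate, and the list is a $(\gamma,\varepsilon)$-answer provided that
$$f_t(a)\le(1+\gamma)\max\{\hat f(a),\beta\}+\varepsilon\quad\text{for all }a.\tag{1}$$

One counter decides whether a given item is $\theta$-frequent. Let $Q_t(a)=\max_{1\le j\le t+1}G_\theta(j,t)$. For $j\le t$ we have $G_\theta(j,t)=G_\theta(j,t-1)+I_t(a)-\theta$. This gives Page's recursion [12],
$$Q_0(a)=0,\qquad Q_t(a)=\max\{0,\;Q_{t-1}(a)+I_t(a)-\theta\},\tag{2}$$
and the criterion
$$f_t(a)\ge\theta\iff Q_{t-1}(a)+I_t(a)-\theta\ge0.\tag{3}$$

The upper and lower bounds use the same family of thresholds.

**DEFINITION 3 (GRID).** *For positive integers $q,r$ put $p_1=1$ and $p_{j+1}=p_j+\lceil p_j/r\rceil$. The $(q,r)$-grid consists of the thresholds $\theta_j=p_j/q$. Its relative gaps are $\gamma_j=\theta_{j+1}/\theta_j-1$.*

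We have $p_j=j$ for $j\le r+1$. Hence $\gamma_j=1/j$ for $j\le r$, while $1/r\le\gamma_j\le2/r$ for $j\ge r$. For all $j$,
$$\gamma_j\le1,\qquad\theta_{j+1}-\theta_j\ge\max\{1/q,\ \theta_j/r\}.\tag{4}$$

## 3. THEORETICAL RESULTS

We first count the items that can be frequent simultaneously. We then prove the lower bound for the top-$k$ problem, and finally give an algorithm that meets it.

### 3.1 The Number of Frequent Items

**LEMMA 1.** *Let $0<\theta<1$.*

*(a) At most $(1+\ln t)/\theta$ items are $\theta$-frequent at time $t$.*

*(b) For every $K\ge1$ there is a periodic stream in which $K$ items are $\theta$-frequent at a fraction at least $\theta(1-\theta)^K$ of the time points.*

**PROOF.** (a) Give weight $1/i$ to the $i$-th position from the end. If $a$ occurs $c$ times in the last $w$ positions, these occurrences weigh at least $c/w$. Hence $\sum_a f_t(a)\le\sum_{i\le t}1/i\le1+\ln t$.

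(b) Let $w_0=0$, $w_1=1$, and $w_i=\lceil w_{i-1}/(1-\theta)\rceil$ for $i\ge2$. Repeat the block
$$\otimes_{w_K-w_{K-1}}(a_K)\cdots\otimes_{w_1-w_0}(a_1).$$
Since $w_i-w_{i-1}\ge\theta w_i$, all $K$ items are $\theta$-frequent at the end of each block. The block length is $w_K\le\sum_{i=0}^{K-1}(1-\theta)^{-i}\le(1-\theta)^{-K}/\theta$. $\square$

Thus an algorithm that can name only $K$ items at a time omits a frequent item at a fraction at least $\theta(1-\theta)^{K+1}$ of the time points of some stream. Theorem 2 will attain this exponential rate.

### 3.2 The Least Space Requirement for Approximate Algorithms

The proof follows a familiar pattern, described for instance in [2]: hide items in the stream, then append copies of a candidate to learn whether it was hidden. The difficulty is to hide many items so that each of them can later be forced into the top-$k$ list.

Throughout this subsection $k\ge2$ and $0<\varepsilon\le\gamma\le1/100$. We use the grid with $q=\lfloor1/(5\varepsilon)\rfloor$ and $r=\lfloor1/(5\gamma)\rfloor$, so $q\ge r\ge20$.

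**LEMMA 2.** *Let $J\ge2$ satisfy $\theta_J\le1/2$, and put*
$$e_j=\Big\lfloor\frac{\ln(1/\gamma_{j-1})}{3\theta_j}\Big\rfloor,\qquad N=\sum_{j=2}^J(k-1+e_j),\qquad n_J=2q^2\prod_{j=2}^J\frac{4\exp(3k\theta_j)}{\gamma_{j-1}}.$$
*Let $m>N$. Every algorithm that gives $(\gamma,\varepsilon)$-answers on all streams of length at most $n_J$ uses at least $N\log\lfloor(m-1)/N\rfloor-1$ bits. This holds even if it is randomized and each answer may be wrong with probability $1/(2m)$.*

**PROOF.** *The streams.* We lay out groups $J,J-1,\dots,2$ in this order, going backwards from the end of the stream. Group $j$ has $k-1+e_j$ *slots*. Each slot has a *depth* $w$, which is a multiple of $q$. A slot of depth $w$ in group $j$ consists of the first $\theta_jw$ positions of the suffix of length $w$.

The first slot has depth $q^2$. Within group $j$, the slot after one of depth $w$ has as its depth the least multiple $w'$ of $q$ with $(1-\theta_j)w'\ge w$. The first slot of a new group has four times the preceding depth. The slots are therefore disjoint. Within group $j$, using $1/q\le\theta_j\le1/2$ and $w\ge q^2$,
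$$w'\le(1+2\theta_j)w+q\le(1+3\theta_j)w.\tag{5}$$
The stream starts with the deepest slot. By (5) its length is at most $n_J/2$.

Reserve a filler item $z$, and give the $N$ slots disjoint sets of $\lfloor(m-1)/N\rfloor$ other items as candidates. Fill each slot with copies of one of its candidates, called its *occupant*. Fill all other positions with $z$.

*The probes.* Take a slot of depth $\tau$ in group $j$ and one of its candidates $b$. Append
$$\otimes_{\theta_{j-1}\tau}(b)\ \otimes_{(1-\theta_{j-1})\tau}(z).$$
If $b$ is not the occupant, its max-frequency is now $\theta_{j-1}$. If $b$ is the occupant, its frequency in the last $2\tau$ positions is $(\theta_j+\theta_{j-1})/2$. By (4),
$$\frac{\theta_j+\theta_{j-1}}2\ge\theta_{j-1}+\frac52\max\{\varepsilon,\gamma\theta_{j-1}\}>(1+\gamma)\theta_{j-1}+\varepsilon.\tag{6}$$

Suppose that $b$ is the occupant. The occupant of any other slot, of depth $w$ in group $i$, now has max-frequency $\theta_iw/(w+\tau)$. We compare this with $\theta_{j-1}$.

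- If $i<j$, it is at most $\theta_{j-1}$.
- If $i=j+h$ with $h\ge1$, then $w\le4^{-h}\tau$ and $\theta_i\le2^{h+1}\theta_{j-1}$. Again it is at most $\theta_{j-1}$.
- If $i=j$, it is at most $\theta_{j-1}$ whenever $w\le\tau/\gamma_{j-1}$. By (5), this covers the shallower slots of the group and the next $e_j$ deeper ones. At most $k-2$ slots remain.

Counting $z$, at most $k-1$ items other than $b$ exceed $\theta_{j-1}$. A correct answer without $b$ would therefore have $\beta\le\theta_{j-1}$, contradicting (6). So $b$ is listed, and by (6) its estimate exceeds $\theta_{j-1}$. This cannot happen when $b$ is not the occupant. A correct answer thus reveals whether $b$ is the occupant.

*Counting.* There are fewer than $m$ probes, and they do not depend on the occupants. For each choice of occupants, all probes are answered correctly with probability at least $1/2$. We may therefore fix the random bits so that all probes succeed for at least half of the $\lfloor(m-1)/N\rfloor^N$ choices. These choices must lead to different memory states before the probe. $\square$

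Since $1+\lfloor y\rfloor\ge y$, and $\gamma_{j-1}=1/(j-1)$ for $2\le j\le r$, we have
$$N\ge\max\Big\{(k-1)(J-1),\ \ \frac q3\sum_{j=2}^{\min\{J,r\}}\frac{\ln(j-1)}j\Big\}.\tag{7}$$

**THEOREM 1.** *Let $k\ge2$ and $0<\varepsilon\le\gamma\le1/100$, and let $m$ and $n$ be sufficiently large in terms of $k,\gamma,\varepsilon$. Every algorithm that gives $(\gamma,\varepsilon)$-answers, deterministically or with error probability at most $1/(2m)$ per answer, uses $\Omega(\Psi\log m)$ bits. For $m=n$ this is $\Omega(\Psi)$ words.*

**PROOF.** Take the largest $J$ with $\theta_J\le1/2$. Then $J\ge\lfloor r/2\rfloor\ge10$. Moreover $p_j\le r\exp(2j/r)$ for all $j$, and $p_{J+1}>q/2$, so $J+1>(r/2)\ln(q/(2r))$. Together these give $J=\Omega(r\log(2q/r))$. By (7),
$$N=\Omega\big(kr\log(2q/r)+q\log^2r\big)=\Omega(\Psi).$$
Now apply Lemma 2 with $n\ge n_J$ and $m\ge4N^2$. $\square$

In particular, the additive error cannot be dropped, since $\Psi$ is unbounded as $\varepsilon\to0$.

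### 3.3 An Optimal Algorithm

Fix $0<\theta<1$. Algorithm 1 runs recursion (2) for a limited number of items. A *bucket* stores an item, a *level*, and the step at which it was opened. Its *age* is the number of steps since then, including the opening step and the current one. When the table is full, all levels are lowered by a common amount $\mu_t$, which we call the *cut*.

**Algorithm 1** *LeakySummary*$(\theta,K)$, step $t$

```
1: open a bucket of level 0 for the arriving item, unless it has one
2: add 1 to the level of the arriving item
3: subtract θ from all levels; close the buckets of level < 0
4: report R_t, the set of items that have a bucket
5: μ_t ← the K-th largest level (0 if there are fewer than K buckets)
6: subtract μ_t from all levels; close the buckets of level ≤ 0
```

For use in Section 5, we prove Lemmas 3 and 4 for steps that deliver up to $B$ distinct items. Lines 1 and 2 are then executed for each of them. Ordinary streams have $B=1$. At most $K-1$ buckets survive a step, so there are never more than $K-1+B$.

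We record two simple facts. First, if the bucket of $a$ has age $\alpha$ and level $x$ in line 4, then $x\ge0$ and
$$count(a,S_{t-\alpha+1,t})\ge\theta\alpha+x.\tag{8}$$
In particular, every reported item is $\theta$-frequent.

Second, let $x_t(a)$ be the level of $a$ after step $t$, or 0 if it has no bucket. Put $V_t(a)=x_{t-1}(a)+I_t(a)-\theta$. Then $a\in R_t$ exactly when $V_t(a)\ge0$, and in that case $V_t(a)$ is its level in line 4. Also $x_t(a)=\max\{0,V_t(a)-\mu_t\}$. By induction, for $j\le t$,
$$V_t(a)\ge G_\theta(j,t)-\sum_{i=j}^{t-1}\mu_i.\tag{9}$$

#### 3.3.1 Accuracy Analysis

By (9), all loss comes from the cuts. The next lemma bounds them. Its exponential decay resembles that in the John–Nirenberg inequality [8], but the proof is a direct potential argument.

**LEMMA 3.** *Let $0\le u<T$ and $M\ge1$, and call a bucket young if it was opened after step $u$. Let $E$ be a set of steps in $(u,T]$ at each of which at least $M$ young buckets have level at least $\mu_t$ in line 4. Then*
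$$\sum_{t\in E}\mu_t\le\frac{\theta\,(T-u)}{(1-\theta)^{-M/B}-1}.$$

**PROOF.** Let $g(x)=(1-\theta)^{-x/B}-1$. Let $\nu(y)$ be the number of young buckets with level greater than $y$, and define
$$\Phi=\int_0^\infty g(\nu(y))\,dy.$$
This potential is nonnegative, and it is zero after step $u$. Line 1 does not change it. We show that lines 2 and 3 together raise it by at most $\theta$.

Just before line 2, split the young buckets with level greater than $y$ into $A(y)$ that receive an arrival and $Z(y)$ that do not. For every real $y$ we have $A(y)\le B$. Put
$$h(y,i)=g(Z(y)+i)-g(Z(y)).$$
This is nondecreasing in $i$. It is nonincreasing in $y$, because $g$ is convex and $Z$ is nonincreasing. After line 3 we have $\nu(y)=Z(y+\theta)+A(y+\theta-1)$ for $y\ge0$. Therefore
$$\Phi_{\rm before}=\int_0^\infty g(Z(y))\,dy+\int_0^\infty h(y,A(y))\,dy,$$
$$\Phi_{\rm after}=\int_\theta^\infty g(Z(y))\,dy+\int_\theta^1h(y,A(y-1))\,dy+\int_0^\infty h(y+1,A(y))\,dy.$$
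By the monotonicity of $h$ and $Z$,
$$\Phi_{\rm after}-\Phi_{\rm before}\le(1-\theta)\,h(\theta,B)-\theta\,g(Z(\theta)).$$
The definition of $g$ gives $(1-\theta)h(\theta,B)=\theta\,(g(Z(\theta))+1)$, so the right side equals $\theta$.

Line 6 lowers $\Phi$ by $\int_0^{\mu_t}g(\nu(y))\,dy$. This is always nonnegative, and for $t\in E$ it is at least $\mu_t\,g(M)$. Summing over the steps in $(u,T]$ gives $g(M)\sum_{t\in E}\mu_t\le\theta(T-u)$. $\square$

#### 3.3.2 Exact Answers for a Threshold

A cut can cause an omission long after it is made. Nevertheless, every omission can be charged to the cuts.

**THEOREM 2.** *Let $\theta=p/q$ with integers $0<p<q$, and let $F_t$ be the set of $\theta$-frequent items at time $t$. On every stream of items, LeakySummary$(\theta,K)$ uses at most $K$ buckets and satisfies $R_t\subseteq F_t$ at all times. Moreover, for every $n$,*
$$\sum_{t=1}^n|F_t\setminus R_t|\le\frac{pK\,n}{(1-\theta)^{-K}-1}.$$
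*In particular, for $0<\delta<1$ and $K=\lceil(2/\theta)\ln(q/\delta)\rceil$, we have $R_t=F_t$ at all but at most $\delta n$ of the first $n$ steps.*

**PROOF.** The inclusion follows from (8). Let $\Delta_t(a)=Q_t(a)-x_t(a)$, and drop the argument $a$. By (2), $Q_t=\max\{0,\Delta_{t-1}+V_t\}$, so $\Delta_t\ge0$ by induction. By (3), $a\in F_t$ exactly when $\Delta_{t-1}+V_t\ge0$. All these quantities are multiples of $1/q$. There are three cases.

- If $a\in R_t$, then $Q_t=\Delta_{t-1}+V_t$ and $x_t\ge V_t-\mu_t$. So $\Delta_t\le\Delta_{t-1}+\mu_t$.
- If $a\in F_t\setminus R_t$, then $V_t\le-1/q$ and $x_t=0$. So $\Delta_t\le\Delta_{t-1}-1/q$.
- If $a\notin F_t$, then $\Delta_t=0\le\Delta_{t-1}$.

Summing over all items and steps, and using $|R_t|\le K$, we get
$$\frac1q\sum_{t\le n}|F_t\setminus R_t|\le K\sum_{t\le n}\mu_t.$$
Apply Lemma 3 with $u=0$, $M=K$ and $E=\{t\le n:\mu_t>0\}$. This proves the stated bound.

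For the last claim put $y=\theta K$. The bound divided by $n$ is at most $qy/(e^y-1)\le qe^{-y/2}\le\delta$. $\square$

For example, with $\theta=1/1000$ and 30,000 buckets there are on average fewer than three omissions per $10^9$ steps, whatever the stream. By Lemma 1(b), no algorithm that names at most $K$ items has a better exponential rate than $(1-\theta)^K$.

#### 3.3.3 Top-k Answers at All Times

At a particular time point, old buckets may crowd the table and cause large cuts. But an item that has been frequent over a long window stays nearly frequent for a long time. So either the old buckets supply $k$ good items, or there are few of them and Lemma 3 applies.

For $0<\eta\le1$, a *$(\theta,\eta)$-detector* runs LeakySummary with
$$K=k+\Big\lceil\frac{2B}\theta\ln\frac3\eta\Big\rceil.$$
In line 4 of step $t$, every bucket of age $\alpha$ issues the *deadline* $t+\lfloor\eta\alpha\rfloor$ to its item. The detector keeps a list of at most $k$ items with deadlines. A listed item keeps the later of its old and new deadlines. An unlisted item is inserted, and if the list then has $k+1$ entries, one with the earliest deadline is discarded. The output $D_T$ at time $T$ consists of the listed items with deadline at least $T$.

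Once the list is full, its earliest deadline never decreases, and no discarded deadline is later than it. Consequently, if $|D_T|<k$, then $D_T$ contains every item that has ever been issued a deadline of at least $T$.

**LEMMA 4.** *At every time $T$ the following hold.*

*(a) Every $a\in D_T$ has $f_T(a)\ge\theta/(1+\eta)$.*

*(b) Suppose that $|D_T|<k$ and that $a$ has frequency at least $(1+\eta)\theta$ in the last $w$ steps. Then $V_T(a)\ge\eta\theta w/2$ and $a\in D_T$.*

**PROOF.** (a) Let the deadline of $a$ come from a bucket of age $\alpha$ at step $t\le T$. By (8), $a$ occurs at least $\theta\alpha$ times in $S_{t-\alpha+1,T}$. This window has length at most $(1+\eta)\alpha$.

(b) Put $u=\max\{0,\,T-w-\lceil w/\eta\rceil\}$, so that $T-u\le3w/\eta$. Consider a step $t\in(T-w,T]$. A bucket that is present in line 4 and was opened at or before step $u$ has age greater than $w/\eta$. It issues a deadline of at least $t+w>T$, so its item lies in $D_T$. There are therefore at most $k-1$ such buckets.

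If $\mu_t>0$, it follows that at least $M=K-k+1$ young buckets have level at least $\mu_t$. Since $(1-\theta)^{-M/B}\ge e^{\theta M/B}\ge9/\eta^2$, Lemma 3 gives
$$\sum_{T-w<t\le T}\mu_t\le\frac{3\theta w/\eta}{8/\eta^2}\le\frac{\eta\theta w}2.$$
By assumption $G_\theta(T-w+1,T)\ge\eta\theta w$. Now (9) yields $V_T(a)\ge\eta\theta w/2$. So $a$ has a bucket in line 4 of step $T$, and this bucket issues a deadline of at least $T$. $\square$

**THEOREM 3.** *Let $0<\varepsilon\le\gamma\le1/100$. There is a deterministic algorithm that uses $O(\Psi)$ words and gives a $(\gamma,\varepsilon)$-answer at every time point of every stream.*

**PROOF.** Take the grid with $q=\lceil3/\varepsilon\rceil$ and $r=\lceil8/\gamma\rceil$. Run a $(\theta_j,\gamma_j)$-detector for every $\theta_j<1$. Put $\ell_j=\theta_j/(1+\gamma_j)$. Let $\hat f(a)$ be the largest $\ell_j$ such that detector $j$ outputs $a$, or 0 if there is none. By Lemma 4(a), $\hat f(a)\le f_T(a)$.

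We verify (1). It is trivial if $f_T(a)<\theta_2$, since $\theta_2\le\varepsilon$. Otherwise choose $j\ge1$ with $\theta_{j+1}\le f_T(a)<\theta_{j+2}$. By Lemma 4(b), detector $j$ outputs $a$ or outputs $k$ items. In both cases $\max\{\hat f(a),\beta\}\ge\ell_j$.

If $j<r$, then $\ell_j\ge(j-1)/q$ and $\theta_{j+2}=(j+2)/q\le\ell_j+\varepsilon$. If $j\ge r$, then
$$\theta_{j+2}=(1+\gamma_j)^2(1+\gamma_{j+1})\,\ell_j\le(1+\gamma/4)^3\ell_j\le(1+\gamma)\ell_j.$$
This proves (1).

Levels are multiples of $1/q$ and at most $n$, so a bucket takes $O(1)$ words. The number of detectors is $O(r\log(2+q/r))=O(\gamma^{-1}\log(2\gamma/\varepsilon))$. Detector $j$ takes $O(k+\theta_j^{-1}\ln(3/\gamma_j))$ words. Since $p_{r+1}=r+1$ and $p_{j+1}\ge(1+1/r)p_j$, we have $\sum_{j>r}1/p_j\le1$. Hence
$$\sum_j\frac1{\theta_j}\ln\frac3{\gamma_j}\le q\sum_{j\le r}\frac{\ln(3j)}j+q\ln(3r)=O(q\log^2r).$$
The total is $O(\Psi)$. $\square$

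## 4. STREAMS OF MODERATE LENGTH

When $\gamma$ is small, the streams of Lemma 2 are extremely long. On shorter streams we can do better. We use detectors only for the low thresholds. The items above them are few by Lemma 1(a), so we can follow each one individually. To do so we combine a dyadic partition of time, as in [6], with the idea of approximating a convex hull by its extreme points in a few directions, as in [7].

**LEMMA 5.** *Let $0<\varepsilon\le\theta<1$. On streams of length at most $n$, $O(\log^2n/\sqrt{\theta\varepsilon})$ words suffice to maintain estimates $\hat f(a)\le f_t(a)$ such that $\hat f(a)\ge f_t(a)-\varepsilon$ whenever $\theta<f_t(a)\le2\theta$.*

**PROOF.** Put $h=\lceil\sqrt{\theta/\varepsilon}\rceil$ and $\lambda_i=\theta(1+i/h)$ for $0\le i\le h$.

*Borders.* For an item $a$, let $b_i(t)$ be the largest $j\in[1,t+1]$ that maximizes $G_{\lambda_i}(j,t)$. It is maintained along with recursion (2) for the threshold $\lambda_i$. It stays unchanged if $Q_t(a)>0$, and becomes $t+1$ otherwise.

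If $\lambda<\lambda'$, every maximizer $j$ of $G_\lambda(\cdot,t)$ is at most every maximizer $j'$ of $G_{\lambda'}(\cdot,t)$. Indeed, adding the two maximality inequalities gives $(\lambda'-\lambda)(j'-j)\ge0$. Thus $b_0(t)\le\dots\le b_h(t)$.

We store data for $a$ only while $b_0(t)\le t$, that is, while $f_t(a)>\theta$. For all other items, every border is $t+1$ and every counter is zero.

*Cells.* A dyadic interval is a set $X=\{c2^l+1,\dots,(c+1)2^l\}$. Call $X\subseteq[1,t]$ admissible if $|X|=1$ or $h|X|\le t-\max X$. The *cells* are the maximal admissible intervals. They partition $[1,t]$, and existing cells change only by merging. The parent of a cell $X$ of length $2^l$ is not admissible, so $t-\max X<(2h+1)2^l$. Hence there are $O(h\log n)$ cells.

*The summary.* For $0\le i<h$, call the pair $(i,X)$ *active* if the cell $X$ meets $[b_i(t),b_{i+1}(t)]$. Since the borders are ordered, the number of active pairs is at most the number of cells plus $h$. Each active pair stores at most one position $j\in X$, together with $count(a,S_{j,t})$.

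At step $t$ we update the counts and give position $t$ to every pair $(i,\{t\})$. When cells merge, we keep for each $i$ the stored position with the largest $G_{\lambda_i}(j,t)$. We then erase the inactive pairs. The estimate $\hat f(a)$ is the largest frequency of $a$ in a window starting at a stored position, or 0 if there is none. By Lemma 1(a), the memory is $O(\theta^{-1}\log n\cdot h\log n)$ words, as claimed.

*Accuracy.* Suppose that $f=f_T(a)\in(\lambda_i,\lambda_{i+1}]$ is attained by the window starting at $j^*$. Then $j^*$ maximizes $G_f(\cdot,T)$, with value 0. For $j^*\le t\le T$ it also maximizes $G_f(\cdot,t)$, because the two functions differ by a constant on $[1,t+1]$. Hence $b_i(t)\le j^*\le b_{i+1}(t)$ throughout.

So $a$ is stored from step $j^*$ on, and the pair formed by $i$ and the cell of $j^*$ is always active. By induction, this pair always holds a position $j$ with $G_{\lambda_i}(j,t)\ge G_{\lambda_i}(j^*,t)$. At time $T$ the positions $j$ and $j^*$ share a cell, so $|j-j^*|\le(T-j+1)/h$. Therefore
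$$G_f(j,T)\ge-(f-\lambda_i)\,|j-j^*|\ge-\frac\theta{h^2}(T-j+1)\ge-\varepsilon(T-j+1).$$
The frequency of $a$ in $S_{j,T}$ is thus at least $f-\varepsilon$. $\square$

**THEOREM 4.** *Let $0<\varepsilon\le\gamma\le1/100$, and consider streams of length at most a given $n\ge4$.*

*(a) A deterministic algorithm gives $(0,\varepsilon)$-answers at all times with $O(k\log^4n+\varepsilon^{-1}(\log\log n)^2)$ words.*

*(b) Fix $k\ge2$. If $m=n\ge\varepsilon^{-3}$ and $n$ is sufficiently large in terms of $k$, the deterministic space complexity of $(\gamma,\varepsilon)$-answers is*
$$\Theta\Big(\frac1\varepsilon\log^2\min\Big\{\frac1\gamma,\ \log n\Big\}\Big)\ \text{words}.$$

**PROOF.** (a) Let $\varphi=\varepsilon\log^4n$ and $q=\lceil3/\varepsilon\rceil$. Run a $(j/q,1/j)$-detector for every $j\ge1$ with $j/q<\min\{\varphi,1\}$. As in the case $j<r$ of Theorem 3, these ensure (1) with $\gamma=0$ for all items with $f_t(a)\le\varphi$. There are $O(\log^4n)$ detectors, and they use $O(k\log^4n+q(\log\log n)^2)$ words.

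For the other items, apply Lemma 5 to each $\theta\in\{\varphi,2\varphi,4\varphi,\dots\}$ below 1. The costs form a geometric series with sum $O(\log^2n/\sqrt{\varphi\varepsilon})=O(1/\varepsilon)$. Give each item the largest of its estimates.

(b) If $1/\gamma\le\log^4n$, the upper bound follows from Theorem 3, because $\gamma^{-1}\log(2\gamma/\varepsilon)=O(1/\varepsilon)$. Otherwise $\log^4n<1/\varepsilon$, and it follows from (a).

For the lower bound, use the grid of Section 3.2 and apply Lemma 2 with $J=\min\{\lfloor r/2\rfloor,\lfloor\sqrt{\ln n}\rfloor\}$. We have $2q^2\le n^{2/3}$, and the logarithm of the product in $n_J$ is at most $J(2k+\ln(4J))=o(\log n)$. So $n_J\le n$ for large $n$. Also $N=O(kJ+q\log^2J)\le\sqrt n$ for large $n$, while (7) gives $N=\Omega(\varepsilon^{-1}\log^2J)$. Lemma 2 now yields $\Omega(N\log n)$ bits, which is the stated number of words. $\square$

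## 5. ITEMSETS AND MINIMUM WINDOWS

In a stream of transactions, each step delivers a set of patterns. If transactions have at most $l$ items and we mine itemsets of size at most $d$, a step delivers at most $B=\sum_{i=1}^d\binom li$ patterns. All patterns of the last transaction have max-frequency 1, so it is natural to impose a minimum window length $L$, as in [3]. Let $f_t^L(a)$ be the maximum in Definition 1 restricted to windows of length at least $L$, and let it be 0 for $t<L$.

**THEOREM 5.** *Let $0<\varepsilon\le\gamma\le1/100$ and $L\ge1$. Suppose that each step delivers at most $B$ patterns and that a pattern fits in a word. Then $(\gamma,\varepsilon)$-answers for $f^L_t$ can be maintained deterministically at all times with*
$$O\Big(\frac k\gamma\log\frac{2\gamma}\varepsilon+\frac B\varepsilon\Big(\log^2\frac1\gamma+\log\frac1\varepsilon\Big)\Big)\ \text{words}.$$

**PROOF.** *Long windows.* Run the detectors of Theorem 3 with the parameter $B$, but let only buckets of age at least $L$ issue deadlines. They use $O(k\gamma^{-1}\log(2\gamma/\varepsilon)+B\varepsilon^{-1}\log^2(1/\gamma))$ words. Lemma 4(a) now holds for $f^L_T$, since the window in its proof has length at least $L$.

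Lemma 4(b) remains valid for $w\ge2qL$. The old buckets in its proof have age greater than $w\ge L$, so they still issue deadlines. By (4), the bucket of $a$ has level at least $\gamma_j\theta_jw/2\ge w/(2q)\ge L$. By (8) its age is at least $L$, so it issues a deadline too. The proof of Theorem 3 therefore gives (1) for every pattern whose best window has length at least $2qL$.

*Short windows.* For $W=2L,4L,\dots$, up to the first value that is at least $2qL$, keep the following summary in the style of Lee and Ting [10]. If $\varepsilon W<16$, store the last $W$ steps. Otherwise let $C=\lceil16B/\varepsilon\rceil$ and $\sigma=\lceil\varepsilon W/16\rceil\le\varepsilon W/8$, and feed the patterns one by one to $C$ Misra–Gries counters.

An arriving pattern increments its counter, taking a free one if necessary. If it has no counter and none is free, it is discarded and all $C$ counters are decremented. A counter that reaches $\sigma$ is reset to zero and emits a *token*, which records the pattern and the time. Counters at zero are free. Tokens are kept for $W$ steps.

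The counters hold at most $C\sigma$ units, and at most $BW$ units arrive in $W$ steps. So $W$ steps contain at most $(BW+C\sigma)/\sigma\le2C$ tokens and at most $(BW+C\sigma)/(C+1)\le2\sigma$ decrement rounds. Each round costs a given pattern at most one occurrence.

Consequently, a pattern with $y$ tokens in the last $w\le W$ steps occurs there between $\sigma(y-1)$ and $\sigma(y+3)$ times. For $W/2\le w\le W$, the value $\sigma(y-1)/w$ underestimates its frequency by at most $4\sigma/w\le\varepsilon$.

There are $O(\log(1/\varepsilon))$ such summaries, each of $O(B/\varepsilon)$ words, and they cover all window lengths from $L$ to $2qL$. Giving each pattern the largest of its estimates establishes (1). $\square$

## 6. CONCLUSIONS AND FUTURE WORK

Max-frequency can be monitored on arbitrary streams with a number of counters that depends only on the query and the required accuracy. For approximate top-$k$ queries we determined this number up to a constant factor for deterministic algorithms. For a rational threshold, the answers are exact except at an exponentially small fraction of the time points. Both algorithms rest on one potential argument for leaking counters.

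Several questions remain. Our lower bound concerns answers that include estimates, and it does not cover randomized algorithms with constant error probability, which might save bits by hashing. On streams of moderate length we have matched the bounds only for fixed $k$. We do not know whether the factor $B$ in Theorem 5 is needed for itemsets. Finally, we have not optimized the update time or evaluated the algorithms experimentally.
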